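# Divergence of Division-Free Learning Rules with an Exponentially Stable Total Least-Squares Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—Choy and Siu showed that a division-free rule for total least-squares (TLS) fitting diverges from suitable initial states. We consider all rules whose update is a polynomial with rational coefficients, of any degree and with any finite number of state variables. Suppose that, for an open set of Gaussian sources, the averaged differential equation has an exponentially stable equilibrium from which a rational function reads off the TLS solution, an eigenvector, or an eigenvalue. We prove that the recursion then reaches doubly exponentially large values from all but a vanishing fraction of the initial states in a large cube. The data are assumed independent, with for instance a Gaussian density or a bounded density of compact support. If the update is homogeneous in the data, the learning rates may be any sequence that decreases no faster than $\exp(-t^c)$. Otherwise, the result holds for almost every sequence of rates. The main step is an algebraic theorem: unless the degrees of the iterates grow exponentially, an exponentially stable equilibrium is a rational function of the moments of the data.

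**Index Terms**—Anti-Hebbian learning, degree growth, divergence analysis, division-free algorithms, stochastic approximation, total least squares.

## I. INTRODUCTION

A basic task in adaptive filtering is to fit a relation $d=w^Tx$ to a stream of noisy samples $\xi=[x^T,d]^T\in\mathbb R^{n+1}$, where $n\ge1$. Let the samples have zero mean and correlation matrix $R$. If only $d$ is noisy, the least-squares fit is appropriate, and it is found by the least-mean-squares (LMS) rule

$$w\leftarrow w+\mu(d-w^Tx)\,x. \tag{1}$$

If $x$ is noisy as well, one prefers the TLS fit, for which $[w^T,-1]^T$ is an eigenvector of $R$ with the smallest eigenvalue. Xu, Oja, and Suen [1] computed it by reversing the sign of Oja's Hebbian rule [2]. Gao, Ahmad, and Swamy [3] then proposed

$$w\leftarrow w+\mu(d-w^Tx)(x+dw), \tag{2}$$

which, like (1), needs only additions and multiplications. Choy and Siu [4] found that (2) can diverge however small the learning rate is. They proposed to test for divergence and reset the weights.

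It is natural to ask whether a better rule, perhaps with stabilizing terms or auxiliary variables, could do without both division and resetting. We call a rule *division-free* if it has the form

$$z(t+1)=z(t)+\mu(t)\,q(z(t),\xi(t)),\qquad z(t)\in\mathbb R^m, \tag{3}$$

where $q$ is a polynomial map with rational coefficients. Its degree and the memory size $m$ are arbitrary, so the state may even contain an estimate of the whole matrix $R$. The output is $h(z)$, where $h$ may be any rational map. The associated differential equation is

$$\frac{dz}{d\tau}=f(z),\qquad f(z)=E\,q(z,\xi). \tag{4}$$

A *sink*, or exponentially stable equilibrium, is a zero of $f$ at which all eigenvalues of the Jacobian have negative real parts.

The objective of this paper is to answer the question negatively for the rules that hold the TLS solution at a sink. Nothing is assumed about (4) away from that sink, and no noise is added to the state.

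In Section II, we show that (3) diverges if the degrees of its iterates grow exponentially, under stated conditions on the data and the rates. Section III contains the main result: if the degrees grow more slowly, every sink depends rationally on the moments. The least-squares solution is rational in $R$, whereas the TLS solution is not. Section IV gives examples, including a converse for rational functions, and Section V discusses the hypotheses.

## II. DIVERGENCE OF THE LEARNING RULE

Call the map $z\mapsto z+\mu q(z,\xi)$ a *step*, and a composition of $t$ steps a *word* of length $t$. In this definition, $\mu$ and $\xi$ may be complex and may change from step to step. Let $D_t$ be the largest degree in $z$ of a word of length $t$, with $D_0=1$. Since $1\le D_{s+t}\le D_sD_t$, the limit

$$\rho=\lim_{t\to\infty}D_t^{1/t}=\inf_{t\ge1}D_t^{1/t} \tag{5}$$

exists. It depends on the rule alone.

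For a simple example, take (2) with $n=1$. Each step is quadratic, so $D_t=2^t$. However, a nonlinear update need not have $\rho>1$. For $q=(\xi-z_1,\ z_1^5z_2)$, we have $D_t=5t+1$.

We make two assumptions on the way the rule is run.

**A1)** The samples are independent and have a common density bounded by a constant times $\prod_i(1+\xi_i^2)^{-1}$. This includes Gaussian densities and bounded densities of compact support.

**A2)** One of the following holds.

- (a) The map $q$ is homogeneous of degree $\kappa\ge1$ in $\xi$. The rates $\mu(t)>0$ are deterministic, and $\log(1/\mu(t))$ is bounded above by a polynomial in $t$.
- (b) The rates are independent of each other and of the data, and $\mu(t)$ is uniform on a prescribed interval of positive numbers. Its length $\ell(t)$ is such that $\log(1/\ell(t))$ is bounded above by a polynomial in $t$.

Case (a) covers (2) with constant rates or rates $c/t$. Case (b) covers any rule and any nominal schedule, specified for instance to within $2^{-t}$.

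An initial state is *accessible* if, for some $k$ and some positive rates, the Jacobian of $z(k)$ with respect to $\xi(0),\dots,\xi(k-1)$ has rank $m$ at some point.

**Theorem 1:** Let a division-free rule have $\rho>1$, let $1<\sigma<\rho$, and assume A1 and A2. Consider the event

$$|z(t)|\ge 2^{\sigma^t}\quad\text{for infinitely many }t. \tag{6}$$

1) With probability one, the fraction of initial states in $[-r,r]^m$ for which (6) holds tends to one as $r\to\infty$.
2) If the density of the data is positive everywhere, then (6) has positive probability from every accessible initial state. □

*Proof of Theorem 1:* Let $\omega(t)=\mu(t)^{1/\kappa}\xi(t)$ in case (a), and $\omega(t)=(\mu(t),\xi(t))$ in case (b). A step is a polynomial in $(z,\omega)$. Let $L$ be its degree in $\omega$, and let $N$ be a common denominator of its coefficients.

The state $z(t)$ is a polynomial $F_t$ in $z(0),\omega(0),\dots,\omega(t-1)$, of degree $D_t$ in $z(0)$. Substituting one step into the composition of all later steps shows that $F_t$ has degree at most $LD_{t-1-s}$ in $\omega(s)$. By induction, it also shows that $N^{D_0+\dots+D_{t-1}}F_t$ has integer coefficients.

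We first show that the leading terms cannot be too small. Choose a component $p_t$ of $F_t$ and a monomial of degree $D_t$ in $z(0)$ whose coefficient $c_t$ is a nonzero polynomial in the $\omega(s)$. Factor $c_t$ in one scalar variable, then factor its leading coefficient in the next variable, and so on. Almost surely, this writes $c_t$ as a rational number of modulus at least $N^{-(D_0+\dots+D_{t-1})}$ times factors $y-\beta$. Here $y$ is a coordinate of some $\omega(s)$, and the complex number $\beta$ depends only on the other coordinates. Each $y$ gives at most $LD_{t-1-s}$ factors.

Write $\log^-u=\max(0,-\log u)$. The logarithm is locally integrable, so A1 and A2 bound $E\log^-|y-\beta|$ by a polynomial in $s$, uniformly in the function $\beta$. Hence, for some polynomial $\pi$,

$$E\log^-|c_t|\le\sum_{s<t}\pi(s)D_{t-1-s}. \tag{7}$$

Since $D_t/\sigma^t\to\infty$, there are infinitely many $t$ with $D_s/\sigma^s\le D_t/\sigma^t$ for all $s\le t$. For these, (7) is at most a constant times $D_t$. By Fatou's lemma, there are almost surely a number $A<\infty$ and an infinite set $\mathcal T$ such that

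$$|c_t|\ge A^{-D_t},\qquad t\in\mathcal T. \tag{8}$$

Fix such a realization. Let $\Theta:\mathbb R^l\to\mathbb R^m$ be a polynomial map of degree $b$ whose Jacobian has rank $m$ somewhere. We claim that for every $K$ there is an $r_0$ with

$$\sup\{|p_t(\Theta(u))|:u\in\mathbb C^l,\ |u_i|\le r_0\}\ge K^{D_t},\qquad t\in\mathcal T. \tag{9}$$

Indeed, the image under $\Theta$ of its complex points of full rank is constructible and has interior points. It therefore contains $\{G\ne0\}$ for some nonzero polynomial $G$. Choose a torus $\{|z_i|=r_i\}$, with all $r_i\ge AK$, on which one monomial of $G$ dominates the sum of the others. By compactness and the openness of submersions, this torus lies in the image of a bounded set. Cauchy's inequality and (8) give (9).

We now use two classical inequalities for a real polynomial $P$ of degree at most $D$ on the cube $Q=[-r,r]^l$. By Bernstein's inequality, its maximum modulus on the complex polydisc of radius $r$ is at most $3^{lD}\sup_Q|P|$. By the Brudnyi–Ganzburg inequality [5],

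$$\sup_Q|P|\le(4l/\theta)^D\sup_B|P|$$

whenever $B\subset Q$ has relative measure at least $\theta$.

Given $\theta\in(0,1)$, take $K>2(4l\,3^l/\theta)^b$ and $r\ge r_0$. For each $t\in\mathcal T$, the set where $|p_t\circ\Theta|<2^{D_t}$ then has relative measure less than $\theta$ in $Q$. The points belonging to all but finitely many of these sets have relative measure at most $\theta$. At every other point, $|p_t\circ\Theta|\ge2^{D_t}\ge2^{\rho^t}$ infinitely often.

Taking $\Theta$ to be the identity proves 1). For 2), apply the argument to the recursion started at time $k$, and let $\Theta$ send the first $k$ samples to $z(k)$. This map has full rank somewhere, for all positive rates in case (a) and for almost all rates in case (b). Thus, given the rates and the later data, a set of first samples of positive Lebesgue measure leads to (6). Fubini's theorem finishes the proof. □

## III. EQUILIBRIA OF THE DIFFERENTIAL EQUATION

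It remains to prove that $\rho>1$ without knowing the formula of the rule.

### A. Review on Previous Approaches

*1) Analyses of Particular Rules:* The argument of [4] solves the differential equation of (2) explicitly. Taleb and Cirrincione [6] found divergence in other minor component rules, and self-stabilizing rules were subsequently designed [7]. Zufiria [8] showed that the discrete Hebbian recursion can behave quite differently from its differential equation. More recently, Lau [9] gave divergence criteria for gradient methods, including line fitting in a fixed coordinate chart. For Euler schemes, doubly exponential divergence follows from a superlinear lower bound on the coefficients [10].

These arguments use the form of the update. A general rule (3) need not be a gradient method or have a dominant nonlinear term, and its terms of high degree may cancel under composition.

*2) Algebraic Approaches:* McMullen [11] proved an impossibility theorem for rational root-finding iterations in one complex variable. Degree growth of polynomial maps is well understood in two dimensions [12], and partly in higher dimensions [13]. We know of no earlier result relating it, in arbitrary dimension, to the quantities that a rule can learn.

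We borrow from Nakai [14] and Loray and Rebelo [15] the idea of rescaling near an attracting point to obtain flows as limits of compositions. We also use the stable manifold theorem and the following published results.

- **T1** (Nagano [16]). For a Lie algebra of holomorphic vector fields, each point lies on a local complex submanifold whose tangent spaces are exactly the spans of the values of the fields.
- **T2** (Poincaré–Dulac [17], [18]). Near a sink with eigenvalues $\lambda_i$, a holomorphic field can be brought to a polynomial form containing only monomials $\zeta^\alpha\partial_i$ with $\sum_j\alpha_j\lambda_j=\lambda_i$. Likewise, an invertible holomorphic map $F$ with an attracting fixed point is locally conjugate to a polynomial automorphism $N$ with $N^j\to0$ locally uniformly. The conjugacy is $\lim_jN^{-j}\circ P\circ F^j$, where $P$ removes the nonresonant terms up to a sufficiently high order.
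- **T3** (Zel'manov and Kostrikin [19]). A complex Lie algebra generated by finitely many elements $a$ with $(\operatorname{ad}a)^2=0$ is nilpotent. Here $(\operatorname{ad}a)b=[a,b]$.
- **T4** (two-constants theorem [20]). Let $\Sigma$ be a complex ball, $U\subset\Sigma$ a nonempty open set, and $\Sigma'\subset\Sigma$ a compact set. There is a $\theta\in(0,1)$ such that every plurisubharmonic function which is at most $c$ on $U$ and at most $K\ge c$ on $\Sigma$ is at most $c+\theta(K-c)$ on $\Sigma'$.

### B. The Proposed Theorem

Let $\mathcal F$ be the complex linear span of the fields $q(\cdot,\xi)$. It is finite-dimensional. The averaged field of any source with finite moments lies in $\mathcal F$ and is an affine function of these moments.

**Theorem 2:** Let $q$ be any polynomial map, and let $f\in\mathcal F$ have a sink $z^*$. For $g\in\mathcal F$ near $f$, let $Z(g)$ be the zero of $g$ near $z^*$. If $\rho=1$, then $Z$ is a rational function on $\mathcal F$. □

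**Theorem 3:** Consider a division-free rule and the zero-mean Gaussian sources with $R$ in a nonempty open set. Suppose that (4) has a sink $z^*(R)$ depending continuously on $R$. Suppose also that a rational map $h$ sends $z^*(R)$ to the TLS solution, to an eigenvector of $R$, or to an eigenvalue of $R$. Then $\rho>1$. Consequently, both conclusions of Theorem 1 hold whenever the rule is run under A1 and A2. □

*Proof of Theorem 3:* Gaussian moments are polynomials in $R$. If $\rho=1$, Theorem 2 makes $z^*(R)$, and hence the output, rational in $R$ on an open set. Taking a Rayleigh quotient if necessary, we obtain an eigenvalue that is rational in $R$. But the determinant of a generic symmetric matrix is irreducible, so $\det(\lambda I-R)$ is irreducible in $(\lambda,R)$. Its degree in $\lambda$ is $n+1\ge2$, so it has no such root. □

*Proof of Theorem 2:* We work over $\mathbb C$, with the bracket $[U,V]=DV\,U-DU\,V$. Steps 1–3 give two alternatives for the local structure of the rule. Steps 4 and 5 exclude one of them, and Step 6 deduces rationality from the other.

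**Step 1: Flows that words can approximate.** We construct a Lie algebra $\mathfrak g\supset\mathcal F$ of polynomial vector fields with two properties.

- (i) For every $Y\in\mathfrak g$, there are an integer $j\ge1$ and a polynomial family of words $W_s=\mathrm{id}+s^jY+O(s^{j+1})$, with fixed data and with rates tending to zero with $s$.
- (ii) As a formal series in $s$, each step $\mathrm{id}+sq(\cdot,\xi)$ equals $\exp(\sum_{j\ge1}s^jY_j)$, with all $Y_j\in\mathfrak g$.

Let $D\ge1$ bound the degree of $q$ in $z$. The maps $z+\sum_{j=1}^Ns^jP_j(z)$ with $\deg P_j\le1+j(D-1)$, composed modulo $s^{N+1}$, form a finite-dimensional unipotent algebraic group. Let $\Gamma_N$ be the set of finite products of the steps $\mathrm{id}+cs^jq(\cdot,\xi)$, where $c\in\mathbb C$ and $j\ge1$.

Then $\Gamma_N$ is a closed subgroup. To see this, let $V$ consist of the products with one such step for each $j=1,\dots,N$. The Zariski closures of the sets $V^k$ are irreducible and increasing, so they stabilize. Their limit is a closed subsemigroup, hence a subgroup. It equals $V^kV^k$ for large $k$, because $V^k$ contains a dense open subset of it.

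The group $\Gamma_N$ is invariant under $s\mapsto cs$, so its Lie algebra has the form $\bigoplus_{j\le N}s^j\mathfrak g_j$. Truncation maps $\Gamma_N$ onto $\Gamma_j$, so $\mathfrak g_j$ does not depend on $N$. We have $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j}$, and the substitution $s\mapsto s^k$ gives $\mathfrak g_j\subset\mathfrak g_{jk}$. Thus $\mathfrak g=\bigcup_j\mathfrak g_j$ is a Lie algebra satisfying (i) and (ii).

By (i) and the convergence of consistent one-step methods, the words $(W_s)^k$ with $s^j=1/k$ converge to the time-one map of $Y$. The convergence is uniform on compact sets where this map is defined.

Let $M$ be the local submanifold through $z^*$ given by T1. By (ii), if $\varphi$ vanishes on $M$ and $z\in M$, all Taylor coefficients of $s\mapsto\varphi(z+sq(z,\xi))$ vanish. Hence small steps preserve $M$ locally. The restriction of $f$ to $M$ has a sink, so the implicit function theorem gives $Z(g)\in M$. If $M$ is a point, $Z$ is constant. We may therefore assume that $k=\dim M\ge1$.

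**Step 2: A graded algebra.** Use T2 to choose coordinates $\zeta$ on $M$, centered at $z^*$, in which $f$ is in normal form. Give $\zeta_i$ the weight $w_i=-\operatorname{Re}\lambda_i>0$, and give $\zeta^\alpha\partial_i$ the *grade* $\sum_j\alpha_jw_j-w_i$. Grades add under brackets, and only finitely many monomials have grade below any given bound. Fields of nonnegative grade vanish at the origin. Fields of negative grade have polynomial flows. The field $f$ has grade zero.

Let $\mathfrak p=\bigoplus_\gamma\mathfrak p_\gamma$ be spanned by the terms of lowest grade of the fields of $\mathfrak g$ restricted to $M$. It is a Lie algebra of polynomial fields on $\mathbb C^k$.

On fields of grade $\gamma$, the eigenvalues of $\operatorname{ad}f$ have real part $-\gamma$. A suitable polynomial in $\operatorname{ad}f$ therefore removes all components of grade less than $\gamma$ and keeps the component of grade $\gamma$. It follows that *every* homogeneous component of a field of $\mathfrak g$ belongs to $\mathfrak p$. In particular, the values of $\mathfrak p_{<0}$ at the origin span $\mathbb C^k$.

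Let $\delta_\epsilon(\zeta)=(\epsilon^{w_i}\zeta_i)_i$. If $Y\in\mathfrak g$ has lowest term $X$ of grade $\gamma$, then $\epsilon^{-\gamma}\delta_\epsilon^*Y\to X$ locally uniformly on $\mathbb C^k$ as $\epsilon\to0$. Taking sums and using Step 1, we obtain:

- (iii) On compact sets where it is defined, the time-one map of any field of $\mathfrak p$ is a uniform limit of maps $\delta_\epsilon^{-1}\circ W\circ\delta_\epsilon$, where $W$ is a word restricted to $M$.

**Step 3: Structure of the graded algebra.** We claim that a polynomial change of coordinates, compatible with the dilations, gives blocks $(x,y_1,\dots,y_r)$ in which every field of $\mathfrak p$ has the form

$$\dot x=X_0(x),\qquad \dot y_j=A_j(x,y_1,\dots,y_{j-1})\,y_j+b_j(x,y_1,\dots,y_{j-1}), \tag{10}$$

and one of the following holds.

- **Alternative I.** There is no block $x$.
- **Alternative II.** The algebra induced on the $x$-space contains homogeneous fields $e$ and $X$, of grades $-\gamma<0$ and $\gamma$, such that on this space

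$$e(0)\ne0,\qquad [e,f]=\lambda e,\qquad [e,[e,X]]=2e \tag{11}$$

for some $\lambda\in\mathbb C$. Here $r=0$ is allowed.

We begin with an observation. A space of polynomial tensor fields which is stable under Lie differentiation by $\mathfrak p_{<0}$, and whose members all vanish at the origin, is zero. Otherwise, differentiation in a suitable direction would lower the least order of vanishing.

Let $\mathfrak z$ be the centralizer of $\mathfrak p_{<0}$ in $\mathfrak p$. It is graded and stable under $\mathfrak p_0$. It is nonzero, since it contains the lowest graded piece of $\mathfrak p$. By the observation, its nonzero members do not vanish at the origin, so all its grades are negative. Let $-\gamma$ be the largest of them, and let $H$ be an irreducible $\mathfrak p_0$-submodule of $\mathfrak z_{-\gamma}$.

Let $I$ be the ideal generated by $H$. By the Poincaré–Birkhoff–Witt theorem, $I$ is spanned by $H$ and its repeated brackets with $\mathfrak p_{>0}$. Comparing grades gives $I\cap\mathfrak z=H$.

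Choose a maximal solvable subalgebra $\mathfrak b$ of the finite-dimensional algebra $\mathfrak p_0$, with $f\in\mathfrak b$. The radical of $\mathfrak p_0$ acts on $H$ by scalars, so highest weight theory gives a unique $\mathfrak b$-stable line $\mathbb Ce$ in $H$. The field $e$ satisfies the first two conditions of (11). Moreover:

$$\text{every nonzero graded subspace of }I\text{ stable under }\mathfrak p_{<0}+\mathfrak b\text{ contains }e. \tag{12}$$

Indeed, its lowest graded piece lies in $I\cap\mathfrak z=H$, and contains a $\mathfrak b$-stable line by Lie's theorem.

Both $[e,[e,\mathfrak p]]$ and $[e,I]$ are graded subspaces of $I$ with this stability property. If the first is nonzero, (12) gives Alternative II. Suppose then that $(\operatorname{ad}e)^2=0$.

We show that $[e,I]=0$. If not, (12) gives a field $v\in I$ of grade zero with $[v,e]=e$. Let $\hat{\mathfrak p}$ be the Lie algebra of formal sums of homogeneous elements of $\mathfrak p$. For homogeneous $Y$ of nonnegative grade, $\exp(\operatorname{ad}Y)$ is an automorphism of $\hat{\mathfrak p}$. Let $J$ be the span of the orbit of $e$ under the group generated by these automorphisms.

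In the finite-dimensional space $\hat{\mathfrak p}/\hat{\mathfrak p}_{>0}$, the image of $J$ is stable under $\operatorname{ad}\mathfrak p_{\ge0}$, so it contains the image of $I$. Hence $J$ contains an element $v'$ equal to $v$ plus terms of positive grade. Every element $a$ of the orbit satisfies $(\operatorname{ad}a)^2=0$. By T3, $e$ and $v'$ lie in a nilpotent subalgebra. However, $(\operatorname{ad}v')^je$ has lowest term $e$ for every $j$, which is a contradiction.

The centralizer of $I$ is thus an ideal containing $e$. It therefore contains $I$, so $I$ is abelian. Choose homogeneous $V_1,\dots,V_l\in I$ whose values at the origin form a basis of $I(0)$. Let $x$ range over a dilation-invariant linear complement of $I(0)$. The map

$$(x,y)\mapsto\exp\Big(\sum_i y^iV_i\Big)(x)$$

is polynomial, is compatible with the dilations, and is invertible near the origin. Its local inverse has weighted homogeneous components, which are therefore polynomials. It is thus a global change of coordinates, in which $V_i=\partial/\partial y^i$.

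Apply the observation to the span of the $(l+1)$-fold exterior products of members of $I$. These all vanish, so $I$ is tangent to the sets $x=\text{const}$. Since $I$ is abelian, the coefficients of its members depend only on $x$. For any $Y\in\mathfrak p$, we have $\partial Y/\partial y^i=[V_i,Y]\in I$. Hence $Y$ has the form

$$\dot x=X_0(x),\qquad\dot y=A(x)y+b(x).$$

The fields $X_0$ form a graded Lie algebra on a space of smaller dimension. Their values at the origin span that space, and they include a field of grade zero with a sink there. These are the only properties of $\mathfrak p$ used in this step, so the claim follows by induction.

**Step 4: Alternative II gives a connecting trajectory.** By (11), $\lambda$ is an eigenvalue of the Jacobian of $f$, so $\operatorname{Re}\lambda<0$. Consider the curve $C(u)=\exp(ue)(0)$ in the $x$-space. On that space,

$$\exp(u\operatorname{ad}e)f=f+\lambda ue,\qquad \exp(u\operatorname{ad}e)X=X+u[e,X]+u^2e.$$

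Evaluation at the origin shows that $f$ and $X$ are tangent to $C$, where they equal $\lambda u\,\partial_u$ and $u^2\partial_u$.

Lift $e$ and $X$ to homogeneous members of $\mathfrak p$, keeping their names, and put

$$f_1=\exp(\lambda\operatorname{ad}e)f,\qquad g_\epsilon=f+X+\epsilon f_1\in\mathfrak p.$$

On $C$, the field $g_\epsilon$ induces the Riccati equation

$$\dot u=(u+\lambda)(u+\epsilon\lambda). \tag{13}$$

The linear part of $X$ is strictly triangular with respect to the weights. Thus $f+X$ has a sink at the origin. For small $\epsilon$, the field $g_\epsilon$ has a nearby sink, which lies over $C(-\epsilon\lambda)$.

The fiber over $C(-\lambda)$ is invariant under both $f+X$ and $f_1$. It contains a nondegenerate zero of $f_1$, because $f_1$ is the pullback of $f$ by $\exp(\lambda e)$. Hence $g_\epsilon$ has a nondegenerate zero in this fiber for all large $\epsilon$. The set of $\epsilon\in\mathbb C$ with this property is constructible, so it omits only finitely many values.

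Choose a small $\epsilon$ in this set, and call the zero $p$. Multiply $g_\epsilon$ by a complex number close to one, so that no eigenvalue at $p$ is purely imaginary and the sink remains a sink. Call the resulting field $g$.

In the variable $(u+\epsilon\lambda)/(u+\lambda)$, the flow of $g$ on $C$ is a linear contraction. There is therefore a trajectory on $C$ that runs from $u=-\lambda$ to $u=-\epsilon\lambda$ and avoids $u=\infty$. The local unstable manifold of $p$ projects submersively to that of $C(-\lambda)$, so it contains a point above this trajectory.

Follow this point forward. By (10), $y_1$ solves a linear equation whose coefficients converge to their values at the sink, where $A_1$ is a stable matrix. Hence $y_1$ exists for all time and converges to its value at the sink. The same then holds for $y_2,\dots,y_r$ in turn. Thus $g$ has a trajectory from the hyperbolic zero $p$ to a sink.

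**Step 5: Such a trajectory forces $\rho>1$.** The time-one map of $g$ has a hyperbolic fixed point whose local unstable manifold meets the basin of an attracting fixed point. This property persists under small $C^1$ perturbations near the closure of the connecting trajectory. Uniform convergence of holomorphic maps implies local $C^1$ convergence. By (iii), some word $W$ therefore has the same property on $M$.

We regard $W$ again as a polynomial map of $\mathbb C^m$. Take a small ball $\Sigma$ in its complex local unstable manifold, with a compact subset $\Sigma'$ such that $W(\Sigma')\supset\Sigma$. On some nonempty open subset of $\Sigma$, the orbits converge to the attracting point and $\log|W^j|\le c$ for all $j$. Put

$$K_j=\sup_\Sigma\log|W^j|.$$

This sequence is nondecreasing. It tends to infinity by Cauchy's inequality, since the derivatives of $W^j$ along $\Sigma$ at the fixed point are unbounded. By T4, for large $j$,

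$$K_j\le\sup_{\Sigma'}\log|W^{j+1}|\le c+\theta(K_{j+1}-c). \tag{14}$$

Thus $K_j$ grows at least exponentially.

On the other hand, let $B\supset\Sigma$ be a ball centered at the origin of $\mathbb C^m$, and choose $a>1$ with $W(B)\subset aB$. The maximum principle gives

$$\sup_B|W^{j+1}|\le\sup_{aB}|W^j|\le a^{\deg W^j}\sup_B|W^j|.$$

If $W$ has length $L$, it follows that $K_j\le\text{const}+(\log a)\sum_{i<j}D_{iL}$. When $\rho=1$, this bound is subexponential, which contradicts (14). Alternative II is therefore impossible.

**Step 6: Alternative I gives rationality.** Call a holomorphic map or field a *cascade* if, locally, its $j$th block is affine in $y_j$, with coefficients depending only on $y_1,\dots,y_{j-1}$. Cascade maps are closed under composition, local inversion, and locally uniform limits. Invertible ones carry cascade fields to cascade fields.

By Step 2 and (10), every field of $\mathfrak g$ is a cascade on $M$. By (ii), so is every small step, because cascade fields preserve the space of functions that are affine in $y_j$ with coefficients depending on the earlier blocks.

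Write $f=\sum_ic_iq(\cdot,\xi_i)$, and let $S$ be the word with data $\xi_i$ and rates $-\epsilon c_i$. Then $S=\mathrm{id}-\epsilon f+O(\epsilon^2)$. Take a small ball $B\subset M$ about $z^*$, in a norm adapted to the sink. For small $\epsilon>0$, the local inverse $S^{-1}$ is an injective contraction of $\bar B$ into $B$. By T2, there is an injective holomorphic map $\chi:B\to\mathbb C^k$ with

$$\chi\circ S^{-1}=N\circ\chi.$$

We can take $\chi$ to be a cascade. Indeed, the cascade polynomial maps of any fixed ordinary degree form a space invariant under conjugation by the linear part of $S^{-1}$. The nonresonant terms can therefore be removed by cascade maps. Then $P$ and $N$ in T2 are cascades, and so is the limit $\chi$.

We now use the fact that $S$ is a polynomial, and so is defined everywhere. For $\eta\in\mathbb C^k$, the expression

$$\Phi(\eta)=S^j\big(\chi^{-1}(N^j\eta)\big) \tag{15}$$

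is defined and independent of $j$ for large $j$. It extends $\chi^{-1}$ to an entire map $\Phi:\mathbb C^k\to\mathbb C^m$.

For $g\in\mathcal F$, let $\tilde g$ be its expression in the coordinates $\eta$, near $\eta^*=\chi(z^*)$. It is a cascade, and it satisfies $D\Phi\,\tilde g=g\circ\Phi$. By Cramer's rule, $\tilde g$ is an entire field divided by a minor of $D\Phi$ that does not vanish at $\eta^*$.

The coefficients $A_j$ and $b_j$ of $\tilde g$ can be computed by evaluating its $j$th block, and the derivative of this block, with $\eta_j,\dots,\eta_r$ fixed at $\eta_j^*,\dots,\eta_r^*$. They are thus linear in $g$, and they are quotients of entire functions of $\eta_1,\dots,\eta_{j-1}$, with denominators not vanishing at $\eta^*$. The zero of $\tilde g$ is given successively by

$$\eta_j(g)=-(A_j^{-1}b_j)\big(\eta_1(g),\dots,\eta_{j-1}(g);\,g\big). \tag{16}$$

Put $U_0=\mathcal F$. Formula (16) extends $\eta_j$ holomorphically to a set $U_j$, obtained from $U_{j-1}$ by removing the zeros of a holomorphic function that is nonzero at $f$. Hence $Z=\Phi\circ\eta$ extends to a single-valued holomorphic map on $U_r$.

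Each coordinate of $Z$ is an algebraic function, since $Z$ is a nondegenerate zero of a polynomial system. Outside a hypersurface of $\mathcal F$, the roots of its irreducible equation form a connected covering. Removing a proper closed analytic subset does not disconnect a complex manifold, so this covering remains connected over $U_1,\dots,U_r$ in turn. Over $U_r$ it has a section, so it has only one sheet. Thus $Z$ is rational. □

## IV. EXAMPLES

*1) Eigenvector Rules:* Suppose that the smallest eigenvalue $\lambda_{n+1}$ of $R$ is simple and the TLS solution exists. It is then a sink of the averaged equation of (2), with eigenvalues $\lambda_{n+1}-\lambda_i$. The initial state $w(0)=0$ recommended in [4] is accessible, since $w(1)=\mu(0)\,d\,x$. With Gaussian data, (6) therefore has positive probability even from this state.

Theorem 3 applies equally to Oja's principal component rule [2]. It continues to apply after any polynomial redesign that retains such a sink, for example one with penalty terms, momentum, an eigenvalue estimate, or a stored correlation matrix.

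*2) A Converse:* Let $\phi$, $P$, and $Q$ be polynomial maps with rational coefficients, with $Q$ scalar. Suppose that $\phi(\xi)$ has finite variance and mean $a$, where $Q(a)\ne0$. The rule

$$s\leftarrow s+\mu(\phi(\xi)-s),\qquad w\leftarrow w+\mu Q(s)\big(P(s)-Q(s)w\big) \tag{17}$$

is division-free and has the sink $(a,\,P(a)/Q(a))$.

Let the data be independent and identically distributed, and let $\sum\mu(t)=\infty$ and $\sum\mu(t)^2<\infty$. Then $s(t)\to a$ almost surely. The error $\Delta$ in $w$ satisfies

$$\Delta(t+1)=\big(1-\mu(t)Q(s(t))^2\big)\Delta(t)+o(\mu(t)),$$

so it tends to zero. Thus every rational function of the moments with rational coefficients can be learned without division, from every initial state.

*3) A Learned Reciprocal:* One might replace a division by an auxiliary variable. To learn $\sqrt a$, where $a=E\xi^2$, put $v=(\xi^2u-w)/2$ and use

$$w\leftarrow w+\mu v,\qquad u\leftarrow u+\mu\big(u(1-uw)-u^2v\big).$$

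The averaged equation preserves the curve $uw=1$, on which $w^2$ obeys the linear equation $d(w^2)/d\tau=a-w^2$. Nevertheless, the sink $(\sqrt a,1/\sqrt a)$ is not rational in $a$, so $\rho>1$. This example shows why Step 1 includes the higher-order fields in (ii). The differential equation is a cascade on the curve, but the discrete steps do not preserve that structure.

## V. DISCUSSIONS

Theorem 3 is consistent with convergence results that assume bounded data, a suitable initial region, and a sufficiently small rate. It shows that, within the class considered, no choice of polynomial update removes the restriction on the initial state. The reset of [4] and the normalization used in [1] are not polynomial operations, so they lie outside this class.

Some hypothesis on the equilibrium is necessary. The linear rule $\Psi\leftarrow\Psi-\mu\,\xi\xi^T\Psi$ has $\rho=1$, and the direction of its averaged trajectory generally approaches the minor component. However, for positive definite $R$ that trajectory tends to zero, where no direction can be read.

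Our proof uses exponential stability. It does not cover rules with a continuum of equilibria, such as the norm-preserving rule of [21]. For updates that are not homogeneous in the data, we have not excluded exceptional sequences of rates. Rationality of the coefficients is needed for Theorem 1, but not for Theorem 2.

## VI. CONCLUSIONS

We have proved that a sink of a polynomial learning rule depends rationally on the moments of the data, unless the degrees of the iterates grow exponentially. For rules with rational coefficients run under A1 and A2, exponential growth causes doubly exponential divergence from most large initial states. The divergence found by Choy and Siu in one rule therefore has a counterpart in every division-free rule that holds the TLS solution at a sink, whatever its degree or memory size.

## REFERENCES

[1] L. Xu, E. Oja, and C. Y. Suen, "Modified Hebbian learning for curve and surface fitting," *Neural Networks*, vol. 5, pp. 441–457, 1992.

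[2] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biology*, vol. 15, pp. 267–273, 1982.

[3] K. Gao, M. O. Ahmad, and M. N. S. Swamy, "A constrained anti-Hebbian learning algorithm for total least-squares estimation with applications to adaptive FIR and IIR filtering," *IEEE Trans. Circuits Syst. II*, vol. 41, pp. 718–729, 1994.

[4] C. S.-T. Choy and W.-C. Siu, "Analysis of the convergence and divergence of a constrained anti-Hebbian learning algorithm," *IEEE Trans. Circuits Syst. II*, vol. 45, 1998.

[5] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.

[6] A. Taleb and G. Cirrincione, "Against the convergence of the minor component analysis neurons," *IEEE Trans. Neural Networks*, vol. 10, pp. 207–210, 1999.

[7] R. Möller, "A self-stabilizing learning rule for minor component analysis," *Int. J. Neural Syst.*, vol. 14, pp. 1–8, 2004.

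[8] P. J. Zufiria, "On the discrete-time dynamics of the basic Hebbian neural network node," *IEEE Trans. Neural Networks*, vol. 13, pp. 1342–1352, 2002.

[9] S.-C. Lau, "Divergence of learning dynamics and compactification on quiver moduli," arXiv:2612.22491, 2026.

[10] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proc. Roy. Soc. A*, vol. 467, pp. 1563–1576, 2011.

[11] C. McMullen, "Families of rational maps and iterative root-finding algorithms," *Ann. of Math.*, vol. 125, pp. 467–493, 1987.

[12] C. Favre and M. Jonsson, "Eigenvaluations," *Ann. Sci. École Norm. Sup.*, vol. 40, pp. 309–349, 2007.

[13] N.-B. Dang and C. Favre, "Spectral interpretations of dynamical degrees and applications," *Ann. of Math.*, vol. 194, 2021.

[14] I. Nakai, "Separatrices for non solvable dynamics on $\mathbb C,0$," *Ann. Inst. Fourier*, vol. 44, pp. 569–599, 1994.

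[15] F. Loray and J. C. Rebelo, "Minimal, rigid foliations by curves on $\mathbb{CP}^n$," *J. Eur. Math. Soc.*, vol. 5, pp. 147–201, 2003.

[16] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, pp. 398–404, 1966.

[17] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. New York: Springer, 1988.

[18] J.-P. Rosay and W. Rudin, "Holomorphic maps from $\mathbb C^n$ to $\mathbb C^n$," *Trans. Amer. Math. Soc.*, vol. 310, pp. 47–86, 1988, Appendix.

[19] E. I. Zel'manov and A. I. Kostrikin, "A theorem on sandwich algebras," *Trudy Mat. Inst. Steklov*, vol. 183, pp. 106–111, 1990.

[20] M. Klimek, *Pluripotential Theory*. Oxford: Clarendon Press, 1991.

[21] F.-L. Luo, R. Unbehauen, and A. Cichocki, "A minor component analysis algorithm," *Neural Networks*, vol. 10, pp. 291–297, 1997.
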